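\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Standing Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\al}{\alpha_\lambda}
\newcommand{\bl}{\beta_\lambda}
\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}

\title{Callable convertible bonds under liquidity constraints\\ in a random environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

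\begin{document}
\maketitle

\begin{abstract}
We solve the callable convertible bond problem with liquidity constraint and hybrid priority when returns, discount factors, coupons and stopping opportunities are driven by a Markov environment on an arbitrary state space. We assume that these quantities do not depend on the level of the stock, that coupons are positive, that expected discount factors are summable and, unless the firm has full priority, that the discounted one-period return is integrable. This extends the solution of Hobson, Liang and Wang for a geometric Brownian motion and Poisson signals of constant rate. The game has a saddle point given by thresholds which depend on the environment. The thresholds solve one first-passage equation, and every admissible solution of that equation is optimal. We find exactly the surrender prices at which the game reduces to one of the two one-player problems used in the earlier work. This reduction is fragile. Suppose that the stock is a geometric Brownian motion with drift below the interest rate, that the bondholder has some priority, and that the signal rate is modulated by an independent finite Markov chain. Then the reduction holds at every surrender price if and only if the rate is constant.
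\end{abstract}

\section{Introduction}

A callable convertible bond pays coupons until one of two parties ends the contract. The bondholder may exchange it for a share of the firm, and the firm may buy it back at a surrender price $K$. Whatever one party gains the other loses, so to price the bond is to find the value and a saddle point of a zero-sum Dynkin game. Under a liquidity constraint the parties can act only at an exogenous sequence of opportunities, and they may well act at the same one. Under hybrid priority such a tie pays $mX+(1-m)K$, where $X$ is the stock price and $m\in[0,1]$. Conversion pays more than a call once $X>K$, so the usual order condition on the payoffs fails.

Without a liquidity constraint the game was studied by S\^irbu et al.\ \cite{SPS} and S\^irbu and Shreve \cite{SS}, who reduce it to optimal stopping problems. Certain models with jumps were solved by Gapeev and K\"uhn \cite{GK} and Baurdoux et al.\ \cite{BKP}. The Poisson constraint is due to Dupuis and Wang \cite{DW}. Liang and Sun \cite{LS} brought it to Dynkin games, and Hobson et al.\ \cite{HLW2} prove that saddle points exist for a class of such games driven by a diffusion. In models with regime switching, Arai and Takenaka \cite{AT} treat a one-player problem with Poisson constraint, Sato and Sawaki \cite{SaSa} derive stopping boundaries for callable puts and calls in discrete time, and Ferrari and Rodosthenous \cite{FR} and Lv and Yang \cite{LY} solve unconstrained stopping games.

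The closest work to ours is that of Hobson, Liang and Wang \cite{HLW}. They take a perpetual bond, a geometric Brownian motion, and constant interest, coupon and signal rates. Their solution \cite[Theorem 6.1]{HLW} has three cases. For small $K$ the firm calls at once, for moderate $K$ it calls at a threshold below $K$, and for large $K$ the bondholder converts at a threshold not exceeding $K$. In each case one player simply waits for the first opportunity at which $X\ge K$. The proof fixes that player's rule, solves the other player's stopping problem through an ordinary differential equation, and checks the hypotheses of a reduction theorem. It is natural to ask what remains when volatility, interest rates or liquidity change over time.

We answer this question for a general Markov environment. The structural restriction is that returns, discount factors, coupons and opportunities do not depend on the level of the stock. We also need positive coupons and the two integrability conditions of Standing Assumption~\ref{ass}. Subject to these, the model allows jumps, stochastic volatility, stochastic interest rates, default, finite maturity, and opportunities which are correlated with returns. It contains every well-posed case of \cite{HLW}. It does not cover local volatility, the endogenous stock price of \cite{SPS,SS}, or separate opportunities for the two players.

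Our main result, Theorem~\ref{thm:main}, shows that the three cases survive \emph{state by state}. Each state of the environment has two critical surrender prices, and in each state at most one player stops below $K$. Which player this is may change with the state. The thresholds solve a first-passage equation, and every admissible solution of this equation gives a saddle point and the value. Thus there are no variational inequalities left to verify. With $k$ states there are $k$ scalar conditions. We do not claim that they can be solved in closed form in general, but for the model of \cite{HLW} they return the formulae found there.

We then determine the range of the method of \cite{HLW}. Theorem~\ref{thm:red} gives two numbers $K^-\le K^+$ such that the value function is that of the firm's problem if and only if $K\le K^-$, and that of the bondholder's problem if and only if $K\ge K^+$. Provided that an explicit ladder ratio is not essentially infinite, the gap $(K^-,K^+)$ is empty exactly when this ratio does not depend on the state. The gap is empty for a stock without dividends, with constant interest and coupon rates and $m<1$, whatever the volatility and liquidity (Corollary~\ref{cor:nodiv}). In contrast, take the stock of \cite{HLW} with drift below the interest rate and $m>0$. Then \emph{every} non-constant modulation of the signal rate by an independent finite Markov chain opens a gap (Theorem~\ref{thm:rigid}). Inside the gap both players stop below $K$, in different states, and Theorem~\ref{thm:main} still solves the game.

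Several of our tools are known. The recursion and verification argument of Section~\ref{sec:spec} adapt those of Neveu \cite{Neveu} and, for unordered payoffs, Guo \cite{Guo}; existence of a value is not the new point. Passing monotonicity through such a recursion is also standard. The use of ladder epochs to find a threshold goes back to Darling et al.\ \cite{DLT}, and was developed for one player and a real-valued Markov chain by Christensen and Irle \cite{CI}. The idea that a value-matching equation should determine the boundary on its own is that of Peskir \cite{Peskir} for the American put. Our step is to take the ladder epochs of the stock price \emph{divided by the candidate threshold}, and to propagate two opposite monotonicity properties along them, one for each player.

Section~\ref{sec:spec} specifies the problem and collects auxiliary results. Section~\ref{sec:eq} studies the equation for the thresholds, and Section~\ref{sec:price} prices the bond. Section~\ref{sec:red} compares the game with the two auxiliary stopping problems. Section~\ref{sec:sens} gives explicit solutions and examines the effect of maturity and of stochastic liquidity. Two computations are left to the appendix.

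\section{The callable convertible bond: problem specification and auxiliary results}\label{sec:spec}

\subsection{Specification of the problem}

Let $E$ be a measurable space, whose points we call states. We work on a filtered space $(\Omega,\mathcal F,(\mathcal G_n)_{n\ge0})$ with a measurable family of probability measures $(\Pp_y)_{y\in E}$. It carries adapted sequences $Y_n\in E$ for $n\ge0$, and $d_n\in[0,\infty)$, $\rho_n\in(0,\infty)$ for $n\ge1$. Under $\Pp_y$ we have $Y_0=y$, and the conditional law of $(Y_{n+1},d_{n+1},\rho_{n+1})$ given $\mathcal G_n$ is the $\Pp_{Y_n}$-law of $(Y_1,d_1,\rho_1)$.

The index $n$ counts opportunities. The variables $d_n$ and $\rho_n$ are the discount factor and the gross stock return over the $n$th period. A measurable function $c:E\to(0,\infty)$ gives the value, at the start of a period, of the coupons paid during it. For $x\ge0$ set
\[
D_n=\prod_{j=1}^n d_j,\qquad S_n=\prod_{j=1}^n\rho_j,\qquad X_n=xS_n,\qquad C_n=\sum_{j=0}^{n-1}D_jc(Y_j).
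\]
Any expression multiplied by $D_\infty$ is read as zero.

Fix $K>0$ and $m\in[0,1]$. The bondholder chooses a stopping time $\tau$ and the firm a stopping time $\sigma$, both with values in $\{1,2,\dots,\infty\}$. The firm pays
\[
R(\tau,\sigma)=C_{\tau\wedge\sigma}+D_\tau X_\tau\1_{\{\tau<\sigma\}}+D_\sigma K\1_{\{\sigma<\tau\}}+D_\tau\big(mX_\tau+(1-m)K\big)\1_{\{\tau=\sigma\}},
\]
and we write $J(\tau,\sigma)=J^{x,y}(\tau,\sigma)=\E_y[R(\tau,\sigma)]\in[0,\infty]$. A pair $(\tau^*,\sigma^*)$ is a saddle point if $J(\tau,\sigma^*)\le J(\tau^*,\sigma^*)\le J(\tau^*,\sigma)$ for all $\tau,\sigma$. In that case the game has the value $J(\tau^*,\sigma^*)$.

\begin{assumption}\label{ass}
For every $y\in E$ we have $\sum_n\E_y[D_n]<\infty$ and, if $m>0$, also $\E_y[d_1\rho_1]<\infty$.
\end{assumption}

The second condition is necessary for a finite value when $x>0$, because $R(1,\sigma)\ge mD_1X_1$.

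\begin{example}\label{ex}
(1) In \cite{HLW} the stock is a geometric Brownian motion with drift $\mu$ and volatility $\nu$. The interest rate is $r>0$, the coupon rate is $rP$, and the opportunities $T_n$ form an independent Poisson process of rate $\lambda$. Here $E$ is a single point, $\mathcal G_n$ is the information at $T_n$, $d_n=e^{-r(T_n-T_{n-1})}$ and $c=P(1-\E[d_1])$. Standing Assumption~\ref{ass} says that $m=0$ or $\mu<\lambda+r$. These are exactly the well-posed cases of \cite{HLW}.

(2) Let the characteristics of the log-price, the interest and coupon rates, and the intensity of opportunities be functions of a strong Markov factor $\Theta$, with $(\Theta,\log X)$ Markov additive. Take $Y_n=\Theta_{T_n}$. This includes regime switching and stochastic volatility with leverage. The first condition holds if, for example, the interest rate is bounded away from zero and the intensity is bounded.

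(3) Default or maturity is described by $d_n=0$, with the recovery or face value included in $c$. Calendar time may be part of the state.
\end{example}

For a measurable $h:E\to[0,\infty)$ let $\eta(h)=\inf\{n\ge1:X_n\ge h(Y_n)\}$, and put $\gamma=\eta(K)$. All the strategies that we prove optimal are bounded by $\gamma$. Hence an extra payment on $\{\tau=\sigma=\infty\}$ which vanishes on $\{\gamma=\infty\}$, as in \cite{HLW}, changes none of our conclusions.

\subsection{Some auxiliary results}

Define
\[
G(x)=K+m(x-K)^+,\qquad \Phi(x,w)=(x\vee w)\wedge G(x),\qquad Qf(x,y)=\E_y[d_1f(x\rho_1,Y_1)].
\]
If $x<K$ then $\Phi(x,w)$ is the median of $x$, $w$ and $K$. If $x\ge K$ then $\Phi(x,w)=G(x)=mx+(1-m)K$.

We use two classes of measurable functions $f:[0,\infty)\times E\to[0,\infty)$. The class $\cU$ consists of those with $G-K\le f\le G$. For these $Qf$ is finite. The class $\cC$ consists of those for which, for every $y$,
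\begin{equation}\label{eq:cone}
f(x,y)\text{ is nondecreasing in }x\ge0,\qquad f(x,y)/x\text{ is nonincreasing in }x>0.
\end{equation}
The class $\cC$ is closed under sums, maxima, minima and finite pointwise limits. It contains $x$, $G=K\vee(mx+(1-m)K)$, and the nonnegative measurable functions of $y$ alone. Moreover, $Q$ maps $\cC\cap\cU$ into $\cC$.

\begin{lemma}\label{lem:bell}
The map $\cT f=\Phi(x,c+Qf)$ has a unique fixed point $u$ in $\cU$, and $\cT^nf\to u$ for every $f\in\cU$. The function $v=c+Qu$ belongs to $\cC$. For each $y$, $v(\cdot,y)$ is continuous and positive on $[0,\infty)$, and $v(x,y)/x$ is strictly decreasing.
\end{lemma}

\begin{proof}
The map $\cT$ sends $\cU$ into itself and $|\cT f-\cT f'|\le Q|f-f'|$. Hence
\[
|\cT^nf-\cT^nf'|(x,y)\le K\,\E_y[D_n],\qquad f,f'\in\cU .
\]
Taking $f'=\cT f$ shows that $\cT^nf$ converges, uniformly in $x$ for each $y$. The limit is a fixed point by dominated convergence, and the same bound gives uniqueness. The map $\cT$ preserves membership of $\cC$ and, by dominated convergence, continuity in $x$. Starting from $f=G$ we find that $u$, and then $v$, has both properties. The remaining claims follow from $c>0$.
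\end{proof}

\begin{definition}\label{def:adm}
A pair of measurable functions $z_b:E\to(0,K]$ and $z_f:E\to[0,K]$ is \emph{admissible} if $z_b\vee z_f=K$. For such a pair we write
\[
z=z_b\wedge z_f,\qquad g(x,y)=\Phi(x,z_b(y)).
\]
A function $w\in\cC$ \emph{matches} the pair if $w(z(y),y)=z_b(y)$ whenever $z(y)>0$, and $w(0,y)\ge K$ whenever $z(y)=0$.
\end{definition}

Here $z_b$ is the bondholder's threshold and $z_f$ is the firm's. Under the strategies $(\eta(z_b),\eta(z_f))$ the game ends at $\eta(z)$, and $g$ is the payment made at that moment. Indeed, $g=x$ on $[z_b,K)$, $g=K$ on $[z_f,K)$ and $g=G$ on $[K,\infty)$. Note that $g\in\cC\cap\cU$ and $g(z(y),y)=z_b(y)$.

\begin{lemma}\label{lem:match}
Suppose that $w\in\cC$ matches an admissible pair. Then, for every $y$:
\begin{enumerate}
\item[(a)] $x\le w(x,y)\le K$ for $x<z(y)$;
\item[(b)] $w(x,y)\le x$ for $z_b(y)\le x<K$;
\item[(c)] $w(x,y)\ge K$ for $z_f(y)\le x<K$.
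\end{enumerate}
Consequently $\Phi(x,w)$ equals $w$ on $\{x<z(y)\}$ and $g$ on $\{x\ge z(y)\}$.
\end{lemma}

\begin{proof}
We suppress $y$ and use \eqref{eq:cone}. If $x<z$ then $x\le(x/z)z_b\le w(x)\le z_b\le K$. In (b) we have $z=z_b$, so $w(x)\le(x/z_b)w(z_b)=x$. In (c) we have $z=z_f$ and $z_b=K$, so $w(x)\ge w(z)\ge K$.
\end{proof}

\begin{lemma}\label{lem:ver}
Suppose that $v$ matches an admissible pair, and let $\tau^*=\eta(z_b)$ and $\sigma^*=\eta(z_f)$. Then $(\tau^*,\sigma^*)$ is a saddle point and the value is $v(x,y)$. Moreover, with $v_n=v(X_n,Y_n)$,
\begin{align}
J(\tau^*,\gamma)&\ge v(x,y)+\E_y\big[D_1(v_1-K)^+\1_{\{X_1<K\}}\big],\label{eq:gap1}\\
J(\gamma,\sigma^*)&\le v(x,y)-\E_y\big[D_1(X_1-v_1)^+\1_{\{X_1<K\}}\big].\label{eq:gap2}
\end{align}
\end{lemma}

\begin{proof}
Put $u_n=u(X_n,Y_n)=\Phi(X_n,v_n)$ and $Z_n=C_n+D_nu_n$. Then
\begin{equation}\label{eq:Z}
\E_y[Z_1]=v(x,y),\qquad \E_y[Z_{n+1}\mid\mathcal G_n]=C_n+D_nv_n .
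\end{equation}

Fix $\sigma$ and let $\zeta=\tau^*\wedge\sigma$. For $1\le n<\tau^*$ we have $X_n<K$, and $v_n\ge X_n$ by (a) and (c) of Lemma~\ref{lem:match}. So $u_n=v_n\wedge K$. By \eqref{eq:Z}, the sequence $\E_y[Z_{\zeta\wedge n}]$, $n\ge1$, is nondecreasing and starts from $v(x,y)$. Its first increment is $\E_y[D_1(v_1-K)^+\1_{\{\zeta>1\}}]$.

On $\{\zeta<\infty\}$ the final payment is at least $u_\zeta$, as three cases show.
\begin{itemize}
\item If $X_\zeta\ge K$ then $\tau^*=\zeta$, and the payment is at least $G(X_\zeta)=u_\zeta$.
\item If $X_\zeta<K$ and $\tau^*=\zeta$, the payment is at least $X_\zeta$, which equals $u_\zeta$ by (b).
\item If $\tau^*>\zeta$, the payment is $K\ge u_\zeta$.
\end{itemize}
On $\{\zeta>n\}$ we have $u_n\le K$. Therefore $Z_{\zeta\wedge n}\le R(\tau^*,\sigma)+KD_n$, and $J(\tau^*,\sigma)\ge\lim_n\E_y[Z_{\zeta\wedge n}]\ge v(x,y)$. If $\sigma=\gamma$, then (b) shows that $\zeta>1$ on $\{X_1<K<v_1\}$. This gives \eqref{eq:gap1}.

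Now fix $\tau$ and let $\zeta=\tau\wedge\sigma^*$. For $1\le n<\sigma^*$ we have $X_n<K$, and $v_n\le K$ by (a) and (b). So $u_n=X_n\vee v_n$. Hence $\E_y[Z_{\zeta\wedge n}]$ is nonincreasing, with first decrement $\E_y[D_1(X_1-v_1)^+\1_{\{\zeta>1\}}]$. On $\{\zeta<\infty\}$ the final payment is at most $u_\zeta$.
\begin{itemize}
\item If $X_\zeta\ge K$ then $\sigma^*=\zeta$, and the payment is at most $G(X_\zeta)=u_\zeta$.
\item If $X_\zeta<K$ and $\sigma^*=\zeta$, the payment is at most $K$, which equals $u_\zeta$ by (c).
\item If $\sigma^*>\zeta$, the payment is $X_\zeta\le u_\zeta$.
\end{itemize}
On $\{\zeta=\infty\}$ the payoff is $C_\infty\le\liminf_nZ_n$. Fatou's lemma gives $J(\tau,\sigma^*)\le\lim_n\E_y[Z_{\zeta\wedge n}]\le v(x,y)$. If $\tau=\gamma$, then (c) shows that $\zeta>1$ on $\{v_1<X_1<K\}$. This gives \eqref{eq:gap2}.
\end{proof}

\section{An equation for the thresholds}\label{sec:eq}

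Fix an admissible pair and let $\zeta=\eta(z)$. The expected payoff of the pair is
\begin{equation}\label{eq:W}
W(x,y)=J^{x,y}(\eta(z_b),\eta(z_f))=\E_y\big[C_\zeta+D_\zeta\, g(xS_\zeta,Y_\zeta)\big].
\end{equation}
Let $\kappa=\inf\{n\ge1:z(Y_0)S_n\ge z(Y_n)\}$. This is the value of $\zeta$ when the stock starts on the threshold. We say that the pair solves the \emph{threshold equation} at $y$ if
\begin{equation}\label{eq:main}
z_b(y)=\E_y\big[C_\kappa+D_\kappa\, g(z(y)S_\kappa,Y_\kappa)\big],
\end{equation}
where ``$=$'' is replaced by ``$\le$'' if $z(y)=0$. The right-hand side is $W(z(y),y)$, so the equation involves only the thresholds and the data. Since $z_b\vee z_f=K$, it is one scalar condition for one scalar unknown in each state.

Call a measurable set $E_0\subset E$ \emph{negligible} if $\Pp_y(d_1>0,\ Y_1\in E_0)=0$ for all $y$. Then $\Pp_y(D_n>0,\ Y_n\in E_0)=0$ for all $n\ge1$. Countable unions of negligible sets are negligible. We write ``a.e.'' for ``outside a negligible set''.

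\begin{proposition}\label{prop:eq}
If an admissible pair solves the threshold equation a.e., then $W=v$ on $[0,\infty)\times E$.
\end{proposition}

\begin{proof}
Let $\overline W$ equal $W$ on $\{x<z(y)\}$ and $g$ on $\{x\ge z(y)\}$. Conditioning on the first period gives
\begin{equation}\label{eq:WQ}
W=c+Q\overline W .
\end{equation}
Suppose first that the equation holds at every $y$. The main task is to show that $\overline W\in\cC$.

\emph{Step 1: an invariant class.} Let $\cD$ be the set of $f\in\cC$ which equal $g$ on $\{x\ge z(y)\}$. Then $g\in\cD$. For $f\in\cD$ define $\Lambda f=g$ on $\{x\ge z(y)\}$ and
\begin{equation}\label{eq:Lam}
\Lambda f(x,y)=\E_y\big[C_\kappa+D_\kappa f(xS_\kappa,Y_\kappa)\big],\qquad x<z(y).
\end{equation}
Fix $y$ with $z(y)>0$. Since $\kappa$ does not depend on $x$, the right-hand side of \eqref{eq:Lam} has both properties \eqref{eq:cone} on $[0,z(y)]$. At $x=z(y)$ we may replace $f$ by $g$, because $z(y)S_\kappa\ge z(Y_\kappa)$. By \eqref{eq:main} the right-hand side then equals $z_b(y)=g(z(y),y)$. The two pieces of $\Lambda f(\cdot,y)$ therefore agree at $z(y)$. It follows that $\Lambda f\in\cD$, and that $\Lambda f\le K$ on $\{x<z(y)\}$.

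\emph{Step 2: $\Lambda^jg\to\overline W$.} Fix $x<z(y)$. Put $\xi_n=S_n/z(Y_n)\in(0,\infty]$, and define the ladder epochs
\[
\kappa_0=0,\qquad \kappa_{j+1}=\inf\{n>\kappa_j:\xi_n\ge\xi_{\kappa_j}\},
\]
with $\kappa_{j+1}=\infty$ if $\kappa_j=\infty$. With $1/0=\infty$ we have $\xi_0<1/x$ and $\zeta=\inf\{n\ge1:\xi_n\ge1/x\}$. Hence on $\{\kappa_j<\zeta\}$ we have $X_{\kappa_j}<z(Y_{\kappa_j})$ and $\kappa_{j+1}\le\zeta$. On that event $\kappa_{j+1}-\kappa_j$ is the time $\kappa$ for the process restarted at $\kappa_j$.

Write $\zeta_j=\zeta\wedge\kappa_j$. We claim that, for all $f\in\cD$,
\begin{equation}\label{eq:iter}
\Lambda^jf(x,y)=\E_y\big[C_{\zeta_j}+D_{\zeta_j}f(X_{\zeta_j},Y_{\zeta_j})\big].
\end{equation}
This is trivial for $j=0$. To pass from $j$ to $j+1$, apply \eqref{eq:iter} to $\Lambda f$. On $\{\zeta\le\kappa_j\}$ we have $\zeta_{j+1}=\zeta_j$, and $\Lambda f=g=f$ at the stopping point. On $\{\kappa_j<\zeta\}$ use \eqref{eq:Lam} and the strong Markov property. This proves the claim.

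Take $f=g$ and let $j\to\infty$. Since $\kappa_j\ge j$, we have $C_{\zeta_j}\uparrow C_\zeta$. The contribution of $\{\zeta\le\kappa_j\}$ to the second term of \eqref{eq:iter} increases to $\E_y[D_\zeta g(X_\zeta,Y_\zeta)]$. The contribution of $\{\kappa_j<\zeta\}$ is at most $K\sum_{n\ge j}\E_y[D_n]$, which tends to zero. Thus $\Lambda^jg(x,y)\to W(x,y)$.

\emph{Step 3: conclusion.} Steps 1 and 2 give $\overline W\in\cC\cap\cU$, so $W\in\cC$ by \eqref{eq:WQ}. The threshold equation says that $W$ matches the pair. By Lemma~\ref{lem:match}, $\overline W=\Phi(x,W)=\cT\overline W$. Lemma~\ref{lem:bell} now gives $\overline W=u$, and so $W=v$.

If the equation holds only outside a negligible set $E_0$, run the same argument for $y\in E\setminus E_0$. This is possible because values at states in $E_0$ only appear multiplied by a zero discount factor. We obtain $\overline W=u$ off $E_0$, and then \eqref{eq:WQ} gives $W=v$ everywhere.
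\end{proof}

\section{Pricing the callable convertible bond}\label{sec:price}

We first locate the critical surrender prices. We write $v_K$ when the dependence of $v$ on $K$ matters.

\begin{lemma}\label{lem:crit}
There are measurable functions $\check K\le\hat K$ from $E$ to $(0,\infty]$ such that, for all $K>0$ and $y\in E$, the number $v_K(0,y)-K$ has the sign of $\check K(y)-K$, and $v_K(K,y)-K$ has the sign of $\hat K(y)-K$.
\end{lemma}

\begin{proof}
By scaling, $\tilde v_K(x,y)=v_K(Kx,y)/K$ is the function of Lemma~\ref{lem:bell} for surrender price $1$ and coupon $c/K$. Let $\tilde u_K$ be the corresponding fixed point. Take $K<K'$ and $\theta=K'/K$. The function $\Phi$ is nondecreasing in $w$, and $\Phi(x,\theta w)\le\theta\Phi(x,w)$. Induction along the two iterations, both started from $G$, gives $\tilde u_{K'}\le\tilde u_K\le\theta\tilde u_{K'}$. As $c>0$, it follows that $\tilde v_{K'}<\tilde v_K\le\theta\tilde v_{K'}$.

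So $K\mapsto\tilde v_K(x,y)$ is continuous and strictly decreasing, and it is at least $c(y)/K$. Let $\check K(y)$ and $\hat K(y)$ be the points at which $\tilde v_K(0,y)$ and $\tilde v_K(1,y)$ equal $1$, or $\infty$ if there is no such point. They are ordered because $\tilde v_K\in\cC$. They are measurable because, for example, $\{\hat K>K\}=\{v_K(K,\cdot)>K\}$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $K>0$ and $m\in[0,1]$, and suppose that Standing Assumption~\ref{ass} holds. For every $x\ge0$ and $y\in E$ the game has the value $v(x,y)$, and $(\eta(z_b),\eta(z_f))$ is a saddle point, where the thresholds are given state by state as follows.

\smallskip
\noindent\emph{(Large $K$ case).} If $K\ge\hat K(y)$, then $z_f(y)=K$ and $z_b(y)$ is the unique root of $v(x,y)=x$. It lies in $(0,K]$, and it is below $K$ exactly when $K>\hat K(y)$.

\smallskip
\noindent\emph{(Moderate $K$ case).} If $\check K(y)<K<\hat K(y)$, then $z_b(y)=K$ and $z_f(y)$ is the smallest root of $v(x,y)=K$. It lies in $(0,K)$.

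\smallskip
\noindent\emph{(Small $K$ case).} If $K\le\check K(y)$ and $K<\hat K(y)$, then $z_b(y)=K$ and $z_f(y)=0$.

\smallskip
This pair solves the threshold equation \eqref{eq:main} at every state. Conversely, every admissible pair which does so gives a saddle point, and the value is then given by \eqref{eq:W}. All such pairs have the same $z_b$. They have the same $z_f(y)$ unless $v(\cdot,y)=K$ on a nondegenerate interval. This exception cannot occur if $m>0$ and $\Pp_y(d_1>0,\ \rho_1>s)>0$ for all $s$.
\end{theorem}

\begin{proof}
We use Lemmas~\ref{lem:bell} and~\ref{lem:crit}. In the large case $v(x,y)/x$ is continuous and strictly decreasing, tends to $\infty$ as $x\downarrow0$, and is at most $1$ at $K$, with equality exactly when $K=\hat K(y)$. This gives the root $z_b(y)$. In the moderate case $v(0,y)<K<v(K,y)$, which gives the root $z_f(y)$. In the small case $v(0,y)\ge K$.

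For $0\le t<K$ we have $\{z_b\le t\}=\{v(t,\cdot)\le t\}$ and $\{z_f\le t\}=\{v(t,\cdot)\ge K\}\cap\{\hat K>K\}$. So the pair is measurable, and hence admissible. By construction $v$ matches it. Lemma~\ref{lem:ver} gives the saddle point and $W=v$, and then matching is the threshold equation.

Conversely, let an admissible pair solve the equation at every state. Then $W=v$ by Proposition~\ref{prop:eq}, so $v$ matches the pair and Lemma~\ref{lem:ver} applies.

For uniqueness fix $y$. If $z_b(y)<K$, then $z_b(y)$ is the root of $v(x,y)=x$, and $v(K,y)<K$. If $z_b(y)=K$, then $v(K,y)\ge v(z(y),y)\ge K$. So $z_b(y)$ is determined by $v$. If $v(K,y)<K$ then $z_f(y)=K$, and if $v(0,y)>K$ then $z_f(y)=0$. In the remaining case $v(z_f(y),y)=K$, which determines $z_f(y)$ unless $v(\cdot,y)=K$ on an interval. Finally, $u$ is nondecreasing and equals $G$ above $K$, so for $0<x<x'$,
\[
v(x',y)-v(x,y)\ge m(x'-x)\,\E_y\big[d_1\rho_1\1_{\{x\rho_1\ge K\}}\big].
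\]
This is positive under the last hypothesis of the theorem.
\end{proof}

\begin{remark}
Both $G$ and $\Phi$ are nondecreasing in $m$, and hence so is $v$. Therefore $\hat K$ and the threshold $z_b$ of Theorem~\ref{thm:main} are nondecreasing in $m$, while $z_f$ is nonincreasing. This extends the comparison results of \cite[Section 7.1]{HLW}.
\end{remark}

\section{Auxiliary optimal stopping problems for the bondholder and the firm}\label{sec:red}

The two one-player problems of \cite{HLW} have the values
\[
v_b(x,y)=\sup_{\tau\le\gamma}J^{x,y}(\tau,\gamma),\qquad v_f(x,y)=\inf_{\sigma\le\gamma}J^{x,y}(\gamma,\sigma).
\]
We regard them as functions on $(0,\infty)\times E$. The optimal strategies of Theorem~\ref{thm:main} are bounded by $\gamma$, so $v_f\le v\le v_b$.

From now on we exclude the trivial case in which $E$ itself is negligible. Define
\[
K^+=\inf\{K>0:\hat K\le K\text{ a.e.}\},\qquad K^-=\sup\{K>0:\hat K\ge K\text{ a.e.}\},
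\]
with $\inf\emptyset=\infty$ and $\sup\emptyset=0$. Then $K^-\le\hat K\le K^+$ a.e. We also need a quantity which involves no optimisation. Let $\ell=\inf\{n\ge1:S_n\ge1\}$, and define the \emph{ladder ratio}
\[
\bar K(y)=\frac{\E_y[C_\ell]}{\big(1-\E_y[D_\ell(1-m+mS_\ell)]\big)^+}\in(0,\infty].
\]

\begin{theorem}\label{thm:red}
Suppose that Standing Assumption~\ref{ass} holds and that $E$ is not negligible.
\begin{enumerate}
\item[(1)] $v=v_b$ if and only if $K\ge K^+$, and if and only if $v_b(K,\cdot)\le K$ a.e.
\item[(2)] $v=v_f$ if and only if $K\le K^-$, and if and only if $v_f(K,\cdot)\ge K$ a.e.
\item[(3)] $K^-\le\bar K\le K^+$ a.e. Unless $\bar K=\infty$ a.e., we have $K^-=K^+$ if and only if $\bar K$ is a.e.\ constant.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(z_b,z_f)$ be the pair of Theorem~\ref{thm:main}.

(1) If $K\ge K^+$ then $z_f=K$ a.e. So $\eta(z_f)$ differs from $\gamma$ only when it occurs after the discount factor has vanished. Hence $J(\tau,\gamma)=J(\tau,\eta(z_f))\le v$ for all $\tau$, and $v_b=v$. In particular $v_b(K,\cdot)=v(K,\cdot)\le K$ a.e. Conversely, $v_b(K,\cdot)\le K$ a.e.\ implies $v(K,\cdot)\le K$ a.e., that is, $K\ge K^+$.

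Now let $K<K^+$. There is a state $y$ with $\Pp_y(d_1>0,\ \hat K(Y_1)>K)>0$. On this event $\{s\in(0,K):v(s,Y_1)>K\}$ is a nonempty open set, so it contains $x\rho_1$ for some rational $x>0$. For at least one such $x$ the expectation in \eqref{eq:gap1} is therefore positive. Thus $v_b(x,y)>v(x,y)$.

(2) If $K\le K^-$ then $z_b=K$ a.e. Hence $J(\gamma,\sigma)=J(\eta(z_b),\sigma)\ge v$ for all $\sigma$, so $v_f=v$ and $v_f(K,\cdot)\ge K$ a.e. Conversely, the last inequality implies $v(K,\cdot)\ge K$ a.e., that is, $K\le K^-$. If $K>K^-$, then $\{\hat K<K\}$ is not negligible, and at each of its states $v(s,\cdot)<s$ on the interval $(z_b,K)$. As in (1), the expectation in \eqref{eq:gap2} is positive for some $(x,y)$, and there $v_f<v$.

(3) If $x=K$ then $\gamma=\ell$, and
\[
J^{K,y}(\gamma,\gamma)=\E_y[C_\ell]+K\,\E_y[D_\ell(1-m+mS_\ell)].
\]
So $J^{K,y}(\gamma,\gamma)-K$ has the sign of $\bar K(y)-K$. Since $v_f\le J(\gamma,\gamma)\le v_b$, parts (1) and (2) give $K^-\le\bar K\le K^+$ a.e. In particular $\bar K$ is a.e.\ constant if $K^-=K^+$.

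Conversely, suppose that $\bar K=K_0<\infty$ a.e., and take $K=K_0$. Then the pair $z_b=z_f=K_0$ solves the threshold equation a.e. Proposition~\ref{prop:eq} gives $v(K_0,\cdot)=K_0$ a.e. Hence $\hat K=K_0$ a.e., and $K^-=K^+$.
\end{proof}

The ladder ratio simplifies if, for some constant $P>0$,
\begin{equation}\label{eq:par}
c(y)=P\,(1-\E_y[d_1]),\qquad y\in E.
\end{equation}
This holds for a perpetual bond with constant interest rate $r$ and coupon rate $rP$.

\begin{lemma}\label{lem:par}
Under \eqref{eq:par} we have $\check K\equiv P$, $\E_y[C_\ell]=P(1-\E_y[D_\ell])$ and, with $0\cdot\infty=0$,
\[
\bar K(y)=\frac{P}{(1-m\,a(y))^+},\qquad\text{where}\quad a(y)=\frac{\E_y[D_\ell(S_\ell-1)]}{1-\E_y[D_\ell]}.
\]
\end{lemma}

\begin{proof}
For $K=P$ the pair $z_b=P$, $z_f=0$ has $W(0,\cdot)=P$. Proposition~\ref{prop:eq} gives $v_P(0,\cdot)=P$, so $\check K\equiv P$. Next, $C_n+PD_n$ is a martingale. Stopping it at $\ell\wedge n$ and using $\E_y[D_n]\to0$ gives the formula for $\E_y[C_\ell]$. In particular $\E_y[D_\ell]<1$, and the formula for $\bar K$ follows.
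\end{proof}

\begin{corollary}\label{cor:nodiv}
Suppose that \eqref{eq:par} holds, that $m<1$, and that the stock pays no dividends, in the sense that $\E_y[d_1\rho_1]=1$ for all $y$. Then $\check K\equiv P$ and $K^-=K^+=P/(1-m)$.
\end{corollary}

\begin{proof}
The sequence $D_nS_n$ is a martingale, and $\E_y[D_nS_n\1_{\{\ell>n\}}]\le\E_y[D_n]\to0$. Hence $\E_y[D_\ell S_\ell]=1$ and $a\equiv1$. Now apply Lemma~\ref{lem:par} and Theorem~\ref{thm:red}(3).
\end{proof}

\section{Explicit solutions and sensitivity to the environment}\label{sec:sens}

\subsection{A constant environment}\label{sec:iid}

Let $E$ be a single point, so that the pairs $(d_n,\rho_n)$ are independent and identically distributed. This covers any exponential L\'evy stock observed at independent renewal times, subject to Standing Assumption~\ref{ass}. Condition \eqref{eq:par} holds with $P=c/(1-\E[d_1])$. Let $\Pi(ds)=\E[D_\ell;S_\ell\in ds]$, a measure on $[1,\infty)$ of total mass $\pi<1$.

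\begin{corollary}\label{cor:iid}
In a constant environment $\check K=P$ and $\hat K=P/(1-ma)^+$, where $a=(1-\pi)^{-1}\int(s-1)\Pi(ds)$. For $K\ge\hat K$, the threshold $z_b$ is the unique root in $(0,K]$ of
\begin{equation}\label{eq:iidb}
z_b-P=\int\big(z_bs-(1-m)(z_bs-K)^+-P\big)\,\Pi(ds).
\end{equation}
For $P<K<\hat K$, the threshold $z_f$ is the unique root in $(0,K)$ of
\begin{equation}\label{eq:iidf}
(K-P)(1-\pi)=m\int(z_fs-K)^+\,\Pi(ds).
\end{equation}
\end{corollary}

\begin{proof}
Here $K^-=\hat K=K^+$, so the first claims follow from Theorem~\ref{thm:red}(3) and Lemma~\ref{lem:par}. If $z>0$ then $\kappa=\ell$, and \eqref{eq:main} becomes \eqref{eq:iidb} or \eqref{eq:iidf}. The root $z_b$ is unique by Theorem~\ref{thm:main}. The root $z_f$ is unique because the right-hand side of \eqref{eq:iidf} is strictly increasing wherever it is positive.
\end{proof}

A finite maturity is already enough to make the players exchange roles. Keep the same law for $(d_n,\rho_n)$, but suppose that there are only $N$ opportunities, and that a bond which survives the last one is immediately redeemed for $F>0$. The state is now the number $n\in\{0,\dots,N\}$ of opportunities still to come, with $c(0)=F$, and $d_1=0$ from state $0$.

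\begin{proposition}\label{prop:mat}
Let $F\le P$ and $F<K<\hat K$, where $\hat K$ is the perpetual critical price of Corollary~\ref{cor:iid}. There is an integer $n^*\ge1$, independent of $N$, such that $z_f(n)<K$ for $n\ge n^*$ and $z_f(n)=K$ for $n<n^*$. Moreover $z_b(0)=F<K$.
\end{proposition}

\begin{proof}
With $c$ and $Q$ as in the perpetual model, $v(\cdot,0)=F$ and $v(\cdot,n)=c+Q\Phi(\cdot,v(\cdot,n-1))$. Since $\Phi(\cdot,F)\ge F$ and $F\le P$, we have $v(\cdot,1)\ge c+F\,\E[d_1]\ge F$. By induction $v(\cdot,n)$ is nondecreasing in $n$. By Lemma~\ref{lem:bell} it converges to the perpetual value, which exceeds $K$ at $x=K$. Take $n^*=\min\{n:v(K,n)>K\}$ and apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Stochastic liquidity}

Take the stock, interest rate and coupon of Example~\ref{ex}(1), and write $X^1_t$ for the stock started from $1$. Let opportunities arrive at rate $\lambda_{\Theta_t}>0$. Here $\Theta$ is an observable Markov chain on $E=\{1,\dots,k\}$ with generator $\Gamma$, and the chain and the opportunities are independent of the stock. Set $Y_n=\Theta_{T_n}$. Condition \eqref{eq:par} holds. Since $\Pp_i(Y_1=i)>0$, only the empty set is negligible.

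Let $\psi(\theta)=\frac12\nu^2\theta(\theta-1)+\mu\theta-r$. For $\lambda\ge0$ let $\bl<0<\al$ be the roots of $\psi(\theta)=\lambda$, and put $\alpha=\alpha_0$. For measurable $\varphi\ge0$ define
\[
\Psi_\varphi(\lambda)=\lambda\int_0^\infty e^{-(r+\lambda)t}\,\E[\varphi(X^1_t)]\,dt .
\]

\begin{lemma}\label{lem:green}
Let $\lambda>0$ and $b\ge0$. Suppose that $\varphi(s)=bs^\alpha$ for $s<1$ and that $I=\int_1^\infty\varphi(s)s^{-\al-1}ds<\infty$. Then
\[
\Psi_\varphi(\lambda)-b=\frac{\alpha-\bl}{\al-\bl}\,\big((\al-\alpha)I-b\big).
\]
\end{lemma}

The proof is given in the appendix.

\begin{lemma}\label{lem:hit}
Let $\varphi\ge0$ be measurable on $[1,\infty)$, and suppose that $b=\E_i[D_\ell\varphi(S_\ell)]$ is finite and the same for all $i$. Extend $\varphi$ by $\varphi(s)=bs^\alpha$ for $s<1$. Then $b=\E_i[e^{-rT_1}\varphi(X^1_{T_1})]$ for all $i$.
\end{lemma}

\begin{proof}
Take $K=1$ and let $f_i(x)=\E_i[D_\gamma\varphi(xS_\gamma)]$, so that $f_i(1)=b$. Start from $x\in(0,1)$, and let $H$ be the first time, in continuous time, at which the stock equals $1$. Almost surely $T_\gamma$ does not occur at or before a finite $H$, and $\gamma=\infty$ if $H=\infty$. The strong Markov property gives $f_i(x)=\E_i[e^{-rH}f_{\Theta_H}(1)]=bx^\alpha$. Now condition on the first opportunity in $f_i(1)$.
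\end{proof}

First let $k=1$, which is the model of \cite{HLW}. For bounded $\varphi$, Lemma~\ref{lem:hit} says that $\Psi_\varphi(\lambda)=b$. Lemma~\ref{lem:green} then gives
\[
\Pi(ds)=(\al-\alpha)\,s^{-\al-1}\,ds,\qquad s\ge1 .
\]
If $\mu<\lambda+r$, then $\al>1$ and
\begin{equation}\label{eq:mhat}
\hat m:=\frac1a=\frac{\alpha(\al-1)}{\al-\alpha}.
\end{equation}
We check in the appendix that this is the constant $\hat m$ of \cite{HLW}. Evaluating the integrals in \eqref{eq:iidb} and \eqref{eq:iidf} gives, respectively,
\[
(1-m)K\Big(\frac{z_b}{K}\Big)^{\al}=P\hat m-(\hat m-1)z_b,\qquad
z_f=K\Big(\frac{(K-P)\hat m}{mK}\Big)^{1/\al}.
\]
These are the thresholds of \cite[Theorem 6.1]{HLW}. Our last result shows that the reduction used to find them there does not survive a modulation of the rate.

\begin{theorem}\label{thm:rigid}
Suppose that $m>0$ and $\mu\ne r$, and that $\lambda_i>(\mu-r)^+$ for all $i$. If $\mu>r$, suppose also that $\bar K(i)<\infty$ for some $i$. Then $K^-=K^+$ if and only if $\lambda_1=\dots=\lambda_k$.

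If the rates are not all equal, then $\min_i\bar K(i)<\max_i\bar K(i)$. For every $K$ strictly between these numbers, $v\ne v_b$ and $v\ne v_f$. For such $K$ the firm's threshold is below $K$ in at least one state, and the bondholder's threshold is below $K$ in another.
\end{theorem}

\begin{proof}
Under each $\Pp_i$, the time $T_1$ lies stochastically between exponential variables of rates $\max_j\lambda_j$ and $\min_j\lambda_j$. So Standing Assumption~\ref{ass} holds. If $\mu<r$, then $D_nS_n$ is a supermartingale with $\E_i[D_1S_1]<1$. In that case $a(i)<1$ and $\bar K(i)<\infty$ by Lemma~\ref{lem:par}. Thus in all cases $\bar K$ is finite somewhere.

If the rates are equal then $\bar K$ is constant. By Theorems~\ref{thm:main} and~\ref{thm:red}, it remains only to prove the converse. So suppose that $\bar K$ is constant. By Lemma~\ref{lem:par}, $a(i)=a\in[0,\infty)$ does not depend on $i$. Let
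\[
\varphi(s)=s-1+a\quad(s\ge1),\qquad\varphi(s)=as^\alpha\quad(s<1).
\]
The definition of $a(i)$ gives $\E_i[D_\ell\varphi(S_\ell)]=a$ for all $i$. By Lemma~\ref{lem:hit},
\begin{equation}\label{eq:fix}
\E_i[e^{-rT_1}\varphi(X^1_{T_1})]=a,\qquad i=1,\dots,k.
\end{equation}

Let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_k)-\Gamma$, and let $\mathbf e$ be the vector of ones. Then $\Pp_i(T_1>t)=(e^{-tA}\mathbf e)_i$, so $T_1$ has density $(Ae^{-tA}\mathbf e)_i$. Since $\varphi(s)\le a+s$, the function $\Psi_\varphi$ is analytic on the half-plane
\[
\mathbb H=\{\lambda\in\mathbb C:\operatorname{Re}\lambda>(\mu-r)^+\}.
\]
By Gershgorin's theorem the spectrum of $A$ lies in $\mathbb H$. As $T_1$ is independent of the stock, \eqref{eq:fix} reads $\Psi_\varphi(A)\mathbf e=a\mathbf e$ in the holomorphic functional calculus.

For real $\lambda\in\mathbb H$ we have $\al>1$, and Lemma~\ref{lem:green} applies with $b=a$ and $I=\frac1{\al-1}-\frac{1-a}{\al}$. It gives
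\begin{equation}\label{eq:fact}
\Psi_\varphi(\lambda)-a=h(\lambda)\big((1-a\alpha)\al-\alpha(1-a)\big),\qquad
h(\lambda)=\frac{\alpha-\bl}{(\al-\bl)\,\al(\al-1)}.
\end{equation}
The discriminant $(\mu-\frac12\nu^2)^2+2\nu^2(r+\lambda)$ has positive real part on $\mathbb H$. So $\al$ and $\bl$ extend analytically to $\mathbb H$, where they remain distinct roots of $\psi(\theta)=\lambda$. The equalities $\bl=\alpha$, $\al=0$ and $\al=1$ would force $\lambda=0$, $\lambda=-r$ and $\lambda=\mu-r$ respectively, and none of these points lies in $\mathbb H$. Hence $h$ is analytic and has no zeros in $\mathbb H$, and \eqref{eq:fact} holds throughout $\mathbb H$.

The matrix $h(A)$ is therefore invertible. Writing $\alpha_A$ for the function $\lambda\mapsto\al$ evaluated at $A$, we conclude that
\[
(1-a\alpha)\,\alpha_A\mathbf e=\alpha(1-a)\,\mathbf e .
\]
If $a\alpha=1$, this forces $a=\alpha=1$ and so $\mu=r$, which is excluded. Thus $\alpha_A\mathbf e=\theta\mathbf e$ for some scalar $\theta$, and $A\mathbf e=\psi(\alpha_A)\mathbf e=\psi(\theta)\mathbf e$. But $(A\mathbf e)_i=\lambda_i$, so the rates are all equal.
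\end{proof}

The hypothesis $\mu\ne r$ cannot be dropped, by Corollary~\ref{cor:nodiv}. Neither can the hypothesis $m>0$, because $\bar K\equiv P$ when $m=0$.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:green}]
The resolvent density of Brownian motion with drift gives
\[
\int_0^\infty e^{-(r+\lambda)t}\E[\varphi(X^1_t)]\,dt=\frac{2}{\nu^2(\al-\bl)}\Big(\int_0^1\varphi(s)s^{-\bl-1}ds+I\Big).
\]
The integral over $(0,1)$ equals $b/(\alpha-\bl)$. Evaluating $\psi(\theta)-\lambda=\frac12\nu^2(\theta-\al)(\theta-\bl)$ at $\theta=\alpha$ gives
\begin{equation}\label{eq:lam}
\lambda=\tfrac12\nu^2(\al-\alpha)(\alpha-\bl).
\end{equation}
Hence $\Psi_\varphi(\lambda)=\frac{\al-\alpha}{\al-\bl}\big(b+(\alpha-\bl)I\big)$. Subtracting $b$ gives the claim.
\end{proof}

\begin{proof}[Identification of \eqref{eq:mhat}]
The constant in \cite{HLW} is
\[
\frac{(\lambda+r-\mu)\big(\alpha(\lambda+r)-\bl r\big)}{\lambda(\lambda+r-\mu\bl)}.
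\]
With $\beta=\beta_0$ we have $\lambda+r=-\frac12\nu^2\al\bl$, $r=-\frac12\nu^2\alpha\beta$ and $\al+\bl=\alpha+\beta$. Therefore $\alpha(\lambda+r)-\bl r=-\frac12\nu^2\alpha\bl(\alpha-\bl)$. Also $\lambda+r-\mu=\frac12\nu^2(\al-1)(1-\bl)$ and $\lambda+r-\mu\bl=\frac12\nu^2\bl(\bl-1)$. Substituting these and \eqref{eq:lam} leaves $\alpha(\al-1)/(\al-\alpha)$.
\end{proof}

\end{document}
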